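# Dynamic Mean-Variance Portfolio Selection with No-Borrowing Constraints and Convex Trading Frictions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li, Zhou and Lim solved the continuous-time mean-variance problem when stocks cannot be sold short but borrowing is unlimited. We extend their theorem to wealth equations whose drift is jointly concave in wealth and portfolio. This covers a ban on borrowing, leverage and position limits, bankruptcy prohibition and a higher borrowing rate. The number of stocks is arbitrary, the coefficients are deterministic and measurable, and the volatility is non-degenerate. Apart from growth conditions, we assume that the all-bond position is always allowed and that some risky position is rewarded. Below the target, the value function of the auxiliary quadratic problem is shown to be twice continuously differentiable in wealth. For every mean strictly between the riskless one and the supremum of the attainable ones, this gives a unique efficient strategy in feedback form and a parametric formula for the frontier. When excess returns and volatility are constant and the portfolio weights are confined to a polytope, the strategy follows Markowitz's critical line and passes its corners along smooth, strictly monotone curves. In that case we also find the exact asymptotic distance to the Li–Zhou–Lim frontier near the riskless point.

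**Keywords-** continuous-time, mean-variance portfolio selection, borrowing prohibition, convex constraints, efficient frontier, HJB equation, Harnack inequality

**AMS subject classifications.** 91G10, 93E20, 35K59

**Abbreviated Title.** Mean–Variance Selection with Convex Frictions

## 1 Introduction

In Markowitz's single-period model [16], the investor holds a non-negative amount of every asset. The efficient portfolios then form a polygonal path, the critical line, whose vertices are the corner portfolios [17]. Dynamic versions without constraints were solved by Li and Ng [13] and Zhou and Li [21]. Li, Zhou and Lim [15] restored the sign constraint on the stocks, though not on the bond. They proved that the efficient strategy is proportional to the gap between a target and current wealth, and that the frontier is

$$\operatorname{Var}X(T)=\frac{(d-x_0)^2}{e^{\Theta}-1}.\tag{1}$$

Here $d$ is the required mean, $x_0$ is the riskless terminal wealth, and $\Theta$ is the time integral of the largest permitted squared Sharpe ratio.

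Their result was extended to cone constraints with random coefficients by Hu and Zhou [7], to semimartingales by Czichowsky and Schweizer [5], and to a class of nonlinear drifts by Ji, Jin and Shi [9]. In all of these the value function remains piecewise quadratic. Labbé and Heunis [11] proved existence and duality relations for convex constraints on the amounts invested. Bankruptcy prohibition was treated in [3], and together with a cone constraint in [14]. None of these results covers a ban on borrowing, under which the set of permitted portfolios shrinks with wealth.

Three papers are closest to ours.

- Guan, Shi and Xu [6] consider one stock, constant coefficients and a higher borrowing rate. They obtain a $C^{3,2}$ value function, the optimal feedback, and two free boundaries, which are $C^1$ under further conditions on the parameters.
- Miao and Bai [18] consider a scalar control in a bounded interval that does not depend on the state, with coefficients differentiable in time. They obtain regularity and continuous threshold curves. Their interval need not contain zero, a case we do not treat.
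- Kilianová and Ševčovič [10] consider several assets with weights in a simplex. They require bounded relative risk aversion, which excludes the quadratic criterion.

For consumption problems with one stock and wealth-dependent limits, see Zariphopoulou [20].

Our aim is a single theorem for such convex frictions. We allow any number of stocks, deterministic measurable coefficients, and any concave drift satisfying Assumption 2.1. The drift may take the value $-\infty$, and it need not be smooth or homogeneous. Theorems 3.1 and 4.1 give the value function, the efficient strategy and the frontier, and they contain (1) as a special case. In general the answer is expressed through a scalar parabolic equation and is not elementary.

We obtain more for constant coefficients and a polytope of weights, which includes Markowitz's own constraint. Theorem 4.2 is a dynamic version of the critical line theorem. Theorem 4.3 gives the leading term of the error in (1) as $d\downarrow x_0$.

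The main difficulty is that the Hamilton-Jacobi-Bellman (HJB) equation degenerates where the risk tolerance $R=-V_x/V_{xx}$ vanishes. When the friction depends on wealth, the Hamiltonian may have kinks in wealth, and the usual semiconcavity argument is unavailable. We bound $R$ from above by joint concavity of the Hamiltonian, and from below by Harnack's inequality in the dual variable. Neither estimate uses second derivatives of the data.

Several ingredients are borrowed. The equation for $1/R$ goes back to [1, 10], and the recovery of $V$ from a transport equation is in [10]. The logarithmic dual variable is used in [6, 18], and (15) below appears in [18] for a state-independent Hamiltonian.

Section 2 sets up the model. Section 3 solves the auxiliary problem, and Section 4 derives the efficient strategies and the frontier. Section 5 revisits the example of [15], and Section 6 concludes. The Appendix collects the tools we use.

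## 2 Problem Formulation and Preliminaries

### 2.1 Notation

A prime on a vector or matrix denotes transposition, $\|\cdot\|$ is the Euclidean norm, $\mathbf 1=(1,\dots,1)'$, and $x^\pm=\max(\pm x,0)$. The letters $c,C$ denote positive constants that may change from line to line.

The process $W$ is an $m$-dimensional Brownian motion on a filtered probability space satisfying the usual conditions. We write $L^2_{\mathcal F}$ for the progressively measurable $\mathbb R^m$-valued processes $u$ with $E\int_0^T\|u\|^2dt<\infty$.

### 2.2 Problem Formulation

The market is that of [15], with one bond and $m$ stocks. The interest rate $r(t)$, the appreciation rates $b(t)$ and the volatility matrix $\sigma(t)$ are deterministic, Borel and bounded. We assume $\Sigma(t):=\sigma(t)\sigma(t)'\ge\delta I$ for some $\delta>0$, and put $B(t)=b(t)-r(t)\mathbf 1$.

All amounts are expressed in time-$T$ money, that is, multiplied by $e^{\int_t^Tr(s)ds}$. An initial wealth $X_0>0$ thus becomes $x_0=X_0e^{\int_0^Tr(s)ds}$. If $u(t)$ is the vector of amounts held in the stocks, wealth follows

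$$dX(t)=f(t,X(t),u(t))\,dt+u(t)'\sigma(t)\,dW(t).\tag{2}$$

The function $f:[0,T]\times\mathbb R\times\mathbb R^m\to[-\infty,\infty)$ is Borel, and the value $-\infty$ marks a forbidden position. Without frictions, $f=B(t)'u$.

**Assumption 2.1** There are a constant $L>0$ and a wealth floor $\ell\in[-\infty,0]$ such that:

1. $f(t,\cdot,\cdot)$ is concave and upper semicontinuous for every $t$.
2. $f(t,x,u)\le f(t,x,0)+L\|u\|$.
3. If $\ell=-\infty$, then $-Lx^-\le f(t,x,0)\le0$. If $\ell>-\infty$, then $f(t,x,0)$ equals $0$ for $x\ge\ell$ and $-\infty$ for $x<\ell$.
4. For every compact $J\subset(\ell,\infty)$,
$$\inf_{t\in[0,T],\,x\in J}\ \sup_{\|u\|\le1}\,[f(t,x,u)-f(t,x,0)]>0 .$$

**Remark 2.1** Conditions 1–3 hold if $f=B(t)'u$ on one of the following sets, or on an intersection of them, and $f=-\infty$ elsewhere:

- $\{u\in U\}$, with $U$ closed, convex and containing $0$. This covers no-shorting and position limits.
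- $\{x\ge0\}$, which is bankruptcy prohibition.
- $\{x\ge\ell,\ u\in(x-\ell)K\}$, with $\ell$ finite and $K$ compact, convex and containing $0$. For $\ell=0$ and $K=\{\pi\ge0:\mathbf 1'\pi\le1\}$, neither the stocks nor the bond can be shorted.

If $\ell\in\{-\infty,0\}$, one may also subtract a borrowing cost $s(t)(\mathbf 1'u-x)^+$ with a bounded spread $s\ge0$. Condition 4 says that some risky position is rewarded.

**Definition 2.1** A pair $(X,u)$ is *admissible* if $u\in L^2_{\mathcal F}$, $X$ is continuous and adapted, the drift in (2) is a.s. integrable, (2) holds, and $EX(T)^2<\infty$.

**Definition 2.2** The mean-variance problem with parameter $d$ is

$$\min\ \operatorname{Var}X(T)\quad\text{over admissible pairs with }X(0)=x_0,\ EX(T)=d.\tag{3}$$

A minimizer is an *efficient strategy*. The minimum is denoted by $\operatorname{Var}(d)$, and its graph is the *efficient frontier*.

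Let $\bar d\le\infty$ be the supremum of $EX(T)$ over admissible pairs starting from $x_0$. The bond solves (3) for $d=x_0$. We study the range $x_0<d<\bar d$.

## 3 A General Constrained Quadratic Control Problem

As in [15, 21], we first fix a target $\lambda>0$. For $(s,x)\in Q:=[0,T]\times(\ell,\lambda)$, consider

$$A(\lambda):\qquad\min\ E[\lambda-X(T)]^2\quad\text{over admissible pairs on }[s,T]\text{ with }X(s)=x .$$

Throughout, $w=\lambda-x$.

### 3.1 Hamilton-Jacobi-Bellman Equation

For $x>\ell$ and $R>0$, introduce the one-period problem with risk tolerance $R$:

$$\Phi(t,x,R)=\max_{u\in\mathbb R^m}\Big\{f(t,x,u)-\frac{u'\Sigma(t)u}{2R}\Big\}.\tag{4}$$

It has a unique maximizer $\hat u(t,x,R)$; see Lemma A.1. Where $V_x<0<V_{xx}$, the HJB equation of $A(\lambda)$ is

$$V_t+V_x\,\Phi(t,x,R)=0,\qquad R=-V_x/V_{xx},\qquad V(T,x)=w^2.\tag{5}$$

**Definition 3.1** A *regular solution* of (5) is a function $V$ such that $V,V_x,V_{xx}$ are continuous on $Q$, $V_x<0<V_{xx}$, and

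$$V(t,x)=w^2+\int_t^TV_x(s,x)\,\Phi(s,x,R(s,x))\,ds,\tag{6}$$

$$0\le V\le Cw^2,\qquad R\le w.\tag{7}$$

If $\ell>-\infty$, we also require that $V(t,x)\to(\lambda-\ell)^2$ uniformly in $t$ as $x\downarrow\ell$.

If $\Phi$ is continuous, a regular solution is of class $C^{1,2}$. The associated feedback is

$$u^*(t,x)=\begin{cases}\hat u(t,x,R(t,x)),&\ell<x<\lambda,\\0,&\text{otherwise.}\end{cases}\tag{8}$$

**Theorem 3.1** *Let Assumption 2.1 hold and let $\lambda>0$.*

*(i) Equation (5) has exactly one regular solution $V$, and it is the value function of $A(\lambda)$. The function $R$ is locally Hölder continuous on $Q$. If $f$ and $\sigma$ do not depend on $t$, then $R$ is nondecreasing in $t$.*

*(ii) From every initial point in $Q$, equation (2) with the feedback (8) has a unique strong solution. This solution stays below $\lambda$ and gives the only optimal pair of $A(\lambda)$.*

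### 3.2 Value Function and Optimal Control

Steps 1–5 construct a regular solution. In these steps we use the time to maturity $\tau=T-t$, without renaming the functions. Steps 6 and 7 verify optimality.

**Step 1. Smoothing.** Choose compact intervals $[a_n,\bar a_n]$ increasing to $(\ell,\lambda)$. Extend $\Phi$ to $\tau>T$ by its value at $T$. Let $\Phi^n(\tau,x,R)$ be the average of $\Phi(\tau+\epsilon_1,x+\epsilon_2,Re^{\epsilon_3})$ against a smooth probability density supported in $(0,1/n)^3$.

If $\ell>-\infty$, we also subtract the layer term $\Phi^n(\tau,a_n,\lambda-a_n)\chi_n(x)$. Here $\chi_n\ge0$ is smooth and convex, $\chi_n(a_n)=1$, and $\chi_n=0$ on $[a_n+1/n,\infty)$. The coefficient of $\chi_n$ is non-negative. The modified function, still called $\Phi^n$, vanishes at $(\tau,a_n,\lambda-a_n)$.

By Lemma A.1, $\Phi^n$ is smooth and concave in $(x,R)$, with $\Phi^n_R>0$ and

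$$\Phi^n\le CR,\qquad\Phi^n\ge\begin{cases}-Lx^-,&\ell=-\infty,\\0,&\ell>-\infty,\ x\ge a_n+1/n.\end{cases}\tag{9}$$

On each compact set of $x$, the bounds of Lemma A.1(iii) hold for $\Phi^n$ uniformly in large $n$. Moreover $\int_0^T\sup|\Phi^n-\Phi|\,d\tau\to0$, the supremum being over any compact set of $(x,R)$.

**Step 2. The approximate equation.** For a positive function $R(\tau,x)$, write $\alpha=1/R$ and $\varphi(\tau,x)=\Phi^n(\tau,x,R(\tau,x))$. On $[0,T]\times[a_n,\bar a_n]$ we solve

$$\alpha_\tau=-(\varphi_x-\alpha\varphi)_x=\big(R^2\Phi^n_R\,\alpha_x+\alpha\Phi^n-\Phi^n_x\big)_x,\tag{10}$$

with $R=w$ on the parabolic boundary. Equivalently,

$$R_\tau=\mathcal LR:=R^2\varphi_{xx}-R\varphi_x+\varphi R_x.\tag{11}$$

The function $w$ is a supersolution of (11). Indeed, $\psi(x)=\Phi^n(\tau,x,\lambda-x)$ is concave, and it is non-negative near $\lambda$. Hence $\psi+w\psi_x\ge0$, and

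$$\mathcal Lw=w^2\psi_{xx}-(\psi+w\psi_x)\le0 .$$

For $R$ bounded and independent of $x$, we have $\mathcal LR=R^2\Phi^n_{xx}-R\Phi^n_x\ge-C_nR$. So $(\lambda-\bar a_n)e^{-C_n\tau}$ is a subsolution. By (P1) of the Appendix, there is a solution $R=R^n$ with $0<R^n\le w$.

If $f$ and $\sigma$ do not depend on time, then $R^n(\cdot+e,\cdot)$ also solves (11) for $e>0$, and it is at most $R^n$ on the parabolic boundary. By comparison, $R^n$ is then nonincreasing in $\tau$.

**Step 3. The approximate value function.** Define

$$y=\log w+\int_0^\tau(\varphi_x-\varphi/R)\,ds,\qquad V^n=w^2-2\int_0^\tau e^y\varphi\,ds.\tag{12}$$

Differentiating and using (10), we get

$$y_x=-1/R,\qquad V^n_x=-2e^y,\qquad V^n_{xx}=2e^y/R,\qquad V^n_\tau=\varphi V^n_x.\tag{13}$$

Since $\varphi\le Cw$, the function $V^n$ is nondecreasing along the curves $w(\tau)=w(0)e^{C\tau}$. If $\ell=-\infty$, then $\varphi\ge-Lw$, so $V^n$ is nonincreasing along $w(\tau)=w(0)e^{-L\tau}$. If $\ell>-\infty$, then $V^n\le w^2$ outside the layer. Consequently, on any compact subset of $Q$ and for $n$ large,

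$$e^{-C\tau}w^2\le V^n\le e^{C\tau}w^2,\tag{14}$$

where $C$ does not depend on the compact set.

By convexity, $2e^y$ lies between the absolute slopes of chords of $V^n$ to the right and to the left of $x$. Taking the right chord to a point close to $\lambda$ and using (14), we see that $|y|$ is bounded on compact sets, uniformly in large $n$. Hence so is $|V^n_\tau|$.

Now let $\ell>-\infty$. By (13), $y$ and $V^n$ extend continuously to $x=a_n$. There $\varphi=0$, so $V^n(\tau,a_n)=(\lambda-a_n)^2$. We claim that

$$V^n\ge U:=(\lambda-a_n)^2-C_1e^{C_2\tau}\sqrt{x-a_n}\qquad\text{for }a_n\le x\le(\ell+\lambda)/2 .$$

For $C_1$ large and independent of $n$, this holds on the parabolic boundary. At a negative minimum of $V^n-U$ we would have $V^n_\tau\le U_\tau$, $V^n_x=U_x$ and $V^n_{xx}\ge U_{xx}$. The last two relations give $R\le2(x-a_n)$. By (9),

$$V^n_\tau=\varphi\,U_x\ge-CC_1e^{C_2\tau}\sqrt{x-a_n}>U_\tau$$

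once $C_2>C$. This contradiction proves the claim.

**Step 4. A lower bound for $R^n$.** Extend the construction to $-1\le\tau<0$ by setting $\Phi^n=R$, $R=w$, $y=\log w-2\tau$ and $V^n=e^{-2\tau}w^2$. Then (10) and (13) hold there as well.

Let $\xi(\tau,\cdot)$ be the inverse of $y(\tau,\cdot)$, and put $\tilde R=R(\tau,\xi)$ and $\tilde\varphi=\varphi(\tau,\xi)$. Then $\xi_y=-\tilde R$ and $\xi_\tau=R\varphi_x-\varphi=-\tilde\varphi_y-\tilde\varphi$. Hence

$$\tilde R_\tau=\tilde\varphi_{yy}+\tilde\varphi_y,\qquad\tilde\varphi_y=\Phi^n_R\,\tilde R_y-\Phi^n_x\,\tilde R .\tag{15}$$

The equation holds weakly across $\tau=0$, since $\tilde R$ is continuous there. We regard (15) as a linear homogeneous equation for $\tilde R$. By Lemma A.1(iii), it is uniformly parabolic with bounded coefficients as long as $\xi$ stays in a compact set, *however small $\tilde R$ may be*. It remains to find rectangles on which $\xi$ is confined in this way.

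Fix $J=[x_1,x_2]\subset(\ell,\lambda)$, and let $y_0$ be a lower bound for $y$ on $[-1,T]\times J$, valid for all large $n$. For fixed $x$ near $\lambda$ and large $n$, convexity gives

$$2e^{y(\tau,x)}\le V^n(\tau,\lambda-2w)/w\le Cw,$$

with $C$ independent of $x$. So there is $x_5\in(x_2,\lambda)$ with $y(\cdot,x_5)<y_0-1$ for all large $n$.

Next choose $\ell<x_3<x_4<x_1$ and put $2\varepsilon=\int_{x_4}^{x_1}dx/w$. Since $R\le w$, we have $y(\tau,x_4)\ge y(\tau,x_1)+2\varepsilon$. Convexity and the bound on $V^n_\tau$ give

$$2e^{y(\tau,x_3)}\ge\frac{V^n(\tau,x_3)-V^n(\tau,x_4)}{x_4-x_3}\ge2e^{y(\tau_0,x_4)}-C|\tau-\tau_0| .$$

Thus there is $\delta_0\in(0,1)$, independent of $n$ and of $\tau_0\in[0,T]$, such that $\xi$ is defined and lies in $[x_3,x_5]$ on

$$[\tau_0-\delta_0,\tau_0]\times[y_0-1,\ y(\tau_0,x_1)+\varepsilon].$$

These rectangles have bounded size. Harnack's inequality (P2) yields

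$$\tilde R(\tau_0,y)\ge c\,\tilde R(\tau_0-\delta_0/2,\,y_0)\qquad\text{for }y_0\le y\le y(\tau_0,x_1).$$

After at most $2T/\delta_0+1$ applications we reach a negative time, where $\tilde R(\tau,y_0)=e^{y_0+2\tau}\ge e^{y_0-2}$. Therefore $R^n\ge c_J>0$ on $[0,T]\times J$, uniformly in large $n$.

**Step 5. Passage to the limit.** By Step 4, (10) is uniformly parabolic on compact sets, with bounded solution and bounded lower-order terms. By (P3), applied on the time interval $[-1,T]$, the $R^n$ are uniformly Hölder continuous on compact subsets of $Q$.

The $V^n$ are locally uniformly Lipschitz, and $V^n_{xx}$ is locally uniformly bounded. Along a subsequence, $R^n$, $V^n$ and $V^n_x$ therefore converge locally uniformly, and so does $V^n_{xx}=-V^n_x/R^n$. The limit satisfies $V_x<0<V_{xx}$, (6), (7) and (14). If $\ell>-\infty$, then $(\lambda-\ell)^2-C\sqrt{x-\ell}\le V\le w^2$ near $\ell$. So $V$ is a regular solution, and its $R$ has the properties stated in (i).

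**Step 6. The lower bound on the cost.** We return to the time $t$. Let $V$ be *any* regular solution, extended continuously to $x=\lambda$ and, if $\ell$ is finite, to $x=\ell$.

Call $(X,u)$ *subadmissible* if it satisfies Definition 2.1 with the drift replaced by an a.s. integrable progressive process $g\le f(t,X,u)$. By concavity, the average of two admissible pairs is subadmissible.

The inequality $g\le L\|u\|$ has two consequences. First, $\sup_t|X(t)|\in L^2$, as one sees by integrating forward from $s$ for the upper bound and backward from $T$ for the lower bound. Second, a finite floor is absorbing. Indeed $X\ge\ell$, and a Girsanov transformation with bounded kernel makes $X-\ell$ a non-negative local supermartingale.

Let $\gamma_n$ and $\gamma$ be the exit times of $X$ from $(a_n,\bar a_n)$ and from $(\ell,\lambda)$, capped at $T$. Itô's formula applies to $V$ up to $\gamma_n$. This follows by mollifying in $t$, because $V_t$ is locally bounded and continuous in $x$. The drift of $V(t,X(t))$ is

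$$|V_x|\Big[\Phi(t,X,R)-g+\frac{u'\Sigma u}{2R}\Big]\ge0,\tag{16}$$

and it vanishes exactly when $u=u^*(t,X)$ and $g=f(t,X,u)$. By (7) and dominated convergence, every subadmissible pair satisfies

$$V(s,x)\le EV(\gamma,X(\gamma))\le E[\lambda-X(T)]^2.\tag{17}$$

The second inequality holds because $V(\cdot,\lambda)=0$ and the floor is absorbing.

**Step 7. The closed-loop equation.** On $Q$, the coefficients $f(t,x,u^*)$ and $\sigma'u^*$ are measurable in $t$, continuous in $x$, and bounded by $Cw$. By (S1), a weak solution exists up to $\gamma_n$.

Let $X^1,X^2$ be two such solutions with the same initial value and the same Brownian motion. Stop both when either leaves $(a_n,\bar a_n)$. By (16), each $V(t,X^i)$ is a martingale, while $V(t,(X^1+X^2)/2)$ is a submartingale with the same initial value. Strict convexity of $V$ forces $X^1=X^2$. By (S2), there is a unique strong solution up to each $\gamma_n$, and hence up to $\gamma=\lim\gamma_n$.

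Before $\gamma$, the process $\lambda-X$ solves a linear homogeneous equation with bounded coefficients. It therefore has a finite positive limit at $\gamma$, and its supremum has all moments. So either $\gamma=T$ or $X(\gamma)=\ell$. In the second case the only continuation is $X=\ell$, $u=0$.

The resulting pair is admissible and gives equality in (17). Thus every regular solution equals the value function, which proves uniqueness. Finally, any optimal pair makes (16) vanish before $\gamma$, so it is the pair just constructed. This proves Theorem 3.1. ∎

## 4 Efficient Strategies and Efficient Frontier

### 4.1 Efficient Frontier

For $\lambda>x_0$, let $V^\lambda$ be the value function of $A(\lambda)$, and let $X^\lambda$ be the optimal wealth starting from $(0,x_0)$. Put

$$v(\lambda)=V^\lambda(0,x_0),\qquad d(\lambda)=EX^\lambda(T),\qquad Y^\lambda=\lambda-X^\lambda(T).$$

The function $v(\lambda)-\lambda^2=\min\{EX(T)^2-2\lambda EX(T)\}$ is concave, and $-2d(\lambda)$ is a supergradient of it. So $v$ is continuous and $d(\cdot)$ is nondecreasing.

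Apply (17) to $(X^\lambda+X^\mu)/2$ with the target $(\lambda+\mu)/2$. The parallelogram identity gives

$$E(Y^\lambda-Y^\mu)^2\le2v(\lambda)+2v(\mu)-4v\big(\tfrac{\lambda+\mu}2\big).$$

Hence $d(\cdot)$ is continuous, $v$ is of class $C^1$, and $d(\lambda)=\lambda-v'(\lambda)/2$.

Since $u^*\ne0$ on $Q$, the bond is not optimal, and so $(\lambda-d(\lambda))^2\le v(\lambda)<(\lambda-x_0)^2$. Thus $x_0<d(\lambda)<\lambda$. Comparison with any admissible pair gives $d(\lambda)\ge EX(T)-EX(T)^2/(2\lambda)$, so $d(\lambda)\to\bar d$ as $\lambda\to\infty$.

Finally, an admissible pair with mean $d$ satisfies, for every $\mu>x_0$,

$$\operatorname{Var}X(T)=E[\mu-X(T)]^2-(\mu-d)^2\ge v(\mu)-(\mu-d)^2,$$

with equality if and only if it is the optimal pair of $A(\mu)$. We have proved our main result.

**Theorem 4.1** *Let Assumption 2.1 hold. Then $\bar d>x_0$, and for every $d\in(x_0,\bar d)$ the equation $d=\lambda-v'(\lambda)/2$ has a solution $\lambda>x_0$. For any such $\lambda$, the unique efficient strategy of (3) is*

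$$u^*(t,X)=\arg\max_u\Big\{f(t,X,u)-\frac{u'\Sigma(t)u}{2R(t,X)}\Big\},\qquad0<R=-\frac{V^\lambda_x}{V^\lambda_{xx}}\le\lambda-X,$$

*with $u^*=0$ once wealth reaches a finite floor. The efficient frontier is*

$$\operatorname{Var}(d)=v(\lambda)-\tfrac14v'(\lambda)^2=\max_{\mu>x_0}\{v(\mu)-(\mu-d)^2\}.\tag{18}$$

The parametrization (18) is the usual Lagrangian one; compare [6, Remark 2.1].

**Remark 4.1** Suppose that the only friction is $u\in\Gamma$, a closed convex cone. Let $\pi^0(t)$ be the projection of $\Sigma^{-1}B$ onto $\Gamma$ in the norm $(\pi'\Sigma\pi)^{1/2}$, and put $\vartheta^2=B'\pi^0$. Then $\hat u=R\pi^0$ and $\Phi=\vartheta^2R/2$. The regular solution is $V=e^{-\int_t^T\vartheta^2}w^2$, so $u^*=(\lambda-X)\pi^0$, and (18) becomes (1) with $\Theta=\int_0^T\vartheta^2dt$.

For $\Gamma=\mathbb R^m_+$ this is [15, Theorem 4.2]. That paper assumes only $b_i(t)>r(t)$, with no uniform gap. This case reduces to ours by the time change $ds=\|B(t)\|^2dt$ and the substitution $u=\|B\|\tilde u$, which replace $B$ by $B/\|B\|$. The loss of smoothness found in [15] occurs at $x=\lambda$, which the efficient wealth never reaches.

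### 4.2 The Dynamic Critical Line

For the rest of this section we specialize to constraints on the portfolio weights.

**Assumption 4.1** $B$ and $\sigma$ are constant. The set $K\subset\mathbb R^m$ is compact and convex, with $0\in K$ and $\max_KB'\pi>0$. We have $f=B'u$ if $x\ge0$ and $u\in xK$, and $f=-\infty$ otherwise.

Then Assumption 2.1 holds with $\ell=0$, and Gronwall's inequality gives $\bar d=x_0\exp(T\max_KB'\pi)$. By scaling, $V^\lambda(t,x)=\lambda^2V^1(t,x/\lambda)$, so one solution of (5) determines the whole frontier. Put

$$h(\rho)=\max_{\pi\in K}\Big\{B'\pi-\frac{\pi'\Sigma\pi}{2\rho}\Big\},\qquad\rho>0 .$$

The maximizer $\pi(\rho)$ traces Markowitz's one-period critical line. We have $\Phi=xh(R/x)$ and $u^*=x\,\pi(\rho(t,x))$, where $\rho(t,x):=R(t,x)/x$. We study this function, again in the time $\tau$.

*Bounds.* Repeat Steps 1–5 with $\Phi^n=xh_n(R/x)$, where $h_n(\rho)$ is a smooth average of $h(\rho e^\epsilon)$ over $0<\epsilon<1/n$, and with no layer term. The layer was needed only for the boundary condition at $0$. That condition now follows from $0\le\varphi\le Cx$, which gives $(\lambda-e^{C\tau}x)^2\le V\le w^2$ for small $x$, as in Step 3. By uniqueness, the limit is the same $V$.

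For $R=kw$ with $0<k\le1$, we have $x\rho_x=-(\rho+k)$, and so

$$\mathcal LR=R\big[\rho(\rho+k)^2h_n''+(\rho+k)h_n'-h_n-kh_n/\rho\big].$$

By Lemma A.2(i), $\rho h_n''\ge-2h_n'$, and the bracket is bounded below by a constant $-C$ independent of $n$ and $k$. So $e^{-C\tau}w$ is a subsolution of (11), and in the limit

$$e^{-C\tau}w\le R\le w.\tag{19}$$

*Monotonicity in wealth.* Put $z=\log x$ and $p=h(\rho)$. In these variables (11) reads

$$p_\tau=A(p)\,p_{zz}+\beta(p)\,p_z,\qquad A=\rho^2h'(\rho),\quad\beta=p+(1-1/\rho)A.\tag{20}$$

The coefficients $A>0$ and $\beta$ are locally Lipschitz in $p$. The approximations satisfy (20) with $h_n$ in place of $h$, and their coefficients are locally uniformly Hölder continuous by Step 5. By (P4), $p$ is a classical solution for $\tau>0$, with locally Hölder continuous $p_\tau,p_z,p_{zz}$.

By (19), $p$ tends to $\sup h$ as $z\to-\infty$ and to $0$ as $z\to\log\lambda$, uniformly in $\tau$. Suppose that for some $\varepsilon>0$ the function $p(\tau,z_2)-p(\tau,z_1)-\varepsilon\tau$ had a positive supremum over $z_1\le z_2$. The supremum would be attained at some $\tau>0$ and $z_1<z_2$. There $p_z$ vanishes at both points and $p_{zz}(z_2)\le0\le p_{zz}(z_1)$. By (20), the $\tau$-derivative would be at most $-\varepsilon$, which is impossible at a maximum. Hence $p_z\le0$.

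The function $-p_z$ is a non-negative weak solution of $q_\tau=(Aq_z+\beta q)_z$, and it does not vanish identically at any time. By (P2), $p_z<0$ for $\tau>0$.

*Level curves.* The inverse $Z(\tau,\cdot)$ of $p(\tau,\cdot)$ has the same local regularity as $p$, and

$$Z_\tau=A(p)\,Z_{pp}/Z_p^2-\beta(p).$$

The non-smooth coefficients now depend only on the independent variable $p$. The difference quotients of $Z$ in $\tau$ are locally bounded and solve linear equations with locally uniformly Hölder coefficients. By (P4), $Z_\tau$ has the same regularity as $Z$.

This argument can be iterated. The function $\partial_\tau^jZ$ solves a linear equation whose coefficients and right-hand side are polynomials in $A$, $1/Z_p$, and $\partial_\tau^iZ_p,\partial_\tau^iZ_{pp}$ with $i<j$. Taking difference quotients again shows that $Z$ is $C^\infty$ in $\tau>0$.

By Theorem 3.1(i), $Z_\tau\le0$, and $Z_\tau$ solves a linear homogeneous equation. If it vanished at a point with $\tau=\tau_0>0$, the strong maximum principle would give $R=w$ for $\tau\le\tau_0$. Then $V=P(\tau)w^2$, and the boundary condition at $0$ would force $P=1$. This contradicts $V_\tau=\Phi V_x<0$. So $Z_\tau<0$, and we have the following result.

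**Theorem 4.2** *Under Assumption 4.1, the efficient weights for $d\in(x_0,\bar d)$ are $\pi(\rho(t,X))$, where $\rho(t,\cdot)$ decreases strictly from $\infty$ to $0$ on $(0,\lambda)$. For each $k>0$, the level curve $x_k(t)$ defined by $\rho(t,x_k(t))=k$ is continuous on $[0,T]$. It is $C^\infty$ with positive derivative on $[0,T)$, and $x_k(T)=\lambda/(1+k)$.*

*If $K$ is a polytope, let $\rho_1<\dots<\rho_N$ be the break points of $\pi(\cdot)$. Then the curves $x_{\rho_1}>\dots>x_{\rho_N}$ divide $Q$ into $N+1$ regions:*

- *Above $x_{\rho_1}$, the investor mixes the bond with the corner portfolio $\pi(\rho_1)$.*
- *Between $x_{\rho_j}$ and $x_{\rho_{j+1}}$, the investor mixes $\pi(\rho_j)$ and $\pi(\rho_{j+1})$.*
- *Below $x_{\rho_N}$, the investor holds $\pi(\rho_N)$.*

### 4.3 Distance to the Li–Zhou–Lim Frontier

Let $K$ be a polytope. Define $\pi^0$, $\vartheta$ and $\Theta=\vartheta^2T$ as in Remark 4.1, for the cone generated by $K$. If $K$ is the simplex, this cone is $\mathbb R^m_+$. Define $\kappa$ by requiring that $(1-\kappa)\vartheta^2$ be the right derivative of $B'\pi(\rho)$ at $\rho_1$; by Lemma A.2(ii), $\kappa>0$. We study

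$$\mathcal E(d)=\operatorname{Var}(d)-\frac{(d-x_0)^2}{e^\Theta-1}.$$

The cone problem is a relaxation of (3), and its unique efficient wealth is unbounded below. Hence $\mathcal E(d)>0$.

*The dual equation.* Take $\lambda=1$, use the time $\tau$, and put $\eta=-V_x/2$. Since $V\le w^2$ with equality at $x=0$, the range of $\eta(\tau,\cdot)$ contains $(0,1)$. For $0<\eta<1$ define

$$D(\tau,\eta)=e^{\vartheta^2\tau}\eta^2-\max_{0\le x\le1}\{2\eta(1-x)-V(\tau,x)\}.$$

The maximum has $\tau$-derivative $2\eta\Phi$ and second $\eta$-derivative $2R/\eta$. With $\Delta(\rho)=\vartheta^2\rho/2-h(\rho)$, it follows that

$$D_\tau-\tfrac12\vartheta^2\eta^2D_{\eta\eta}=q:=2\eta x\,\Delta(\rho),\qquad D(0,\eta)=0,\tag{21}$$

where $x$ and $\rho$ are evaluated at the maximizer.

Put $\eta_1=\rho_1/(1+\rho_1)$ and fix $\eta_1<\eta_2<\eta_3<1$. By (19), $\partial\log\eta/\partial\log w=w/R$ lies in $[1,e^{C\tau}]$. Integrating $V=2\int_0^w\eta$ gives

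$$2\eta w/(1+e^{C\tau})\le V\le\eta w .$$

Together with (14), this shows that $w=\eta e^{O(\tau)}$. On $[0,T]\times(0,\eta_3]$ the maximizer $x$ is bounded away from $0$, by continuity at $\eta=\eta_3$ and monotonicity. Therefore

$$\log\rho=\log\frac{\eta}{1-\eta}+O(\tau)\qquad\text{uniformly for }\eta\le\eta_3 .$$

Now write $\eta=\eta_1e^z$. Lemma A.2(ii) gives

$$0\le q\le C\big((z+C\tau)^+\big)^2\qquad\text{for }\eta\le\eta_3.\tag{22}$$

Near $(\tau,z)=(0,0)$ we have $\rho-\rho_1=\rho_1(1+\rho_1)z+O(z^2+\tau)$ and $\eta x\to\rho_1/(1+\rho_1)^2$. Hence, as $M\to\infty$,

$$q=\kappa\vartheta^2\rho_1^2(z^+)^2+o(M^{-2})\qquad\text{if }z=O(M^{-1}),\ \tau=O(M^{-2}).\tag{23}$$

*Asymptotics of $D$.* Multiply $D$ by a smooth cutoff equal to $1$ for $\eta\le\eta_2$ and to $0$ for $\eta\ge\eta_3$. The product is bounded and solves (21) on $(0,\infty)$ with a bounded source $\tilde q$. This source equals $q$ for $\eta\le\eta_2$, vanishes for $\eta\ge\eta_3$, and obeys the upper bound (22) in absolute value. By the Feynman–Kac formula, for $M>0$,

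$$D(T,\eta_1e^{-M})=\int_0^T\!\!\int_{\mathbb R}G(T-s,M+z)\,\tilde q(s,z)\,dz\,ds,\qquad G(t,z)=\frac{e^{-(z+\vartheta^2t/2)^2/(2\vartheta^2t)}}{\sqrt{2\pi\vartheta^2t}} .$$

Substitute $z=\Theta\zeta/M$ and $s=2\Theta T\nu/M^2$. For fixed $(\zeta,\nu)$, the ratio $G(T-s,M+z)/G(T,M)$ tends to $e^{-\zeta-\nu}$.

To dominate this ratio, note that $-Cs\le z\le C$ on the support of $\tilde q$. There, for large $M$,

$$\frac{(M+z)^2}{T-s}\ge\frac{M^2+2Mz}{T}+\frac{M^2s}{2T(T-s)},\qquad\sqrt{\frac T{T-s}}\le e^{s/(2(T-s))}.$$

The ratio is therefore at most $Ce^{-\zeta-\nu/4}$. Since $\zeta\ge-C\nu/M$, this is at most $Ce^{-|\zeta|-\nu/8}$. Also $M^2|\tilde q|\le C(|\zeta|+\nu)^2$. Dominated convergence, (23) and $\int_0^\infty\zeta^2e^{-\zeta}d\zeta=2$ now give

$$D(T,\eta_1e^{-M})\sim4\kappa\rho_1^2\,(\Theta/M)^5\,G(T,M).\tag{24}$$

*Return to the frontier.* Put $k_0=(d-x_0)/(e^\Theta-1)$. By (18), scaling and the definition of $D$, for all $\lambda>x_0$ and $0<k<\lambda$,

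$$\mathcal E(d)\ge\lambda^2D(T,k/\lambda)-(e^\Theta-1)(k-k_0)^2-(\lambda-d-k)^2.\tag{25}$$

The choice $k=k_0$, $\lambda=d+k_0$ removes both squares and gives a lower bound.

For an upper bound, take $\lambda$ from Theorem 4.1 and $k=\lambda\,\eta(T,x_0/\lambda)$. As $d\downarrow x_0$ we have $\lambda\to x_0$, because $d(\cdot)$ is nondecreasing and exceeds $x_0$. So $k\to0$, and (25) is then an equality. Since $\mathcal E>0$, both squares are $O(D(T,k/\lambda))$, which is $O(k^4)$ by (24). Thus $k=k_0(1+O(k_0))$, $\lambda=x_0+O(k_0)$, and $\mathcal E(d)\le\lambda^2D(T,k/\lambda)$.

In both bounds the argument of $D$ is $(k_0/x_0)(1+O(k_0))$. The last factor changes $M$ by $O(e^{-M})$, which does not affect (24). This proves our last result.

**Theorem 4.3** *Let Assumption 4.1 hold with $K$ a polytope. Then $\operatorname{Var}(d)$ strictly exceeds (1) for every $d\in(x_0,\bar d)$. As $d\downarrow x_0$,*

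$$\operatorname{Var}(d)-\frac{(d-x_0)^2}{e^\Theta-1}\ \sim\ \frac{4\kappa\rho_1^2x_0^2}{\sqrt{2\pi\Theta}}\Big(\frac\Theta M\Big)^5\exp\Big\{-\frac{(M+\Theta/2)^2}{2\Theta}\Big\},\tag{26}$$

*where*

$$M=\log\frac{\rho_1x_0(e^\Theta-1)}{(1+\rho_1)(d-x_0)} .$$

**Remark 4.2** For interval constraints, [18, Proposition 3.8] shows that the value function agrees with the quadratic one to every polynomial order at the target. Formula (26) identifies the leading error term in our model.

**Remark 4.3** A credit line, $u\ge0$ and $\mathbf 1'u\le X-\ell$, reduces to the simplex by shifting wealth. By scaling, (26) then holds with $x_0,d$ replaced by $x_0-\ell,d-\ell$, for fixed $d>x_0$ and $\ell\to-\infty$. This is the exact rate at which the frontier of [15] is approached as the credit line grows.

## 5 An Example

Take the market of [15, Section 5], with $r=0.02$, $b=(0.04,0.05,0.06)'$ and

$$\sigma=\begin{bmatrix}1&0&2/3\\0&1&0\\0&0&2/3\end{bmatrix}.$$

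We forbid borrowing as well as short-selling, so $K=\{\pi\ge0:\mathbf 1'\pi\le1\}$. The Kuhn-Tucker conditions give

$$\pi(\rho)=\begin{cases}\frac{\rho}{100}\,(0,3,9)',&\rho\le\frac{25}3,\\[2pt]\frac1{13}\big(0,\ 4-\frac{9\rho}{100},\ 9+\frac{9\rho}{100}\big)',&\frac{25}3\le\rho\le\frac{400}9,\\[2pt](0,0,1)',&\rho\ge\frac{400}9.\end{cases}$$

By Theorem 4.2 there are two smooth increasing switching curves, ending at $3\lambda/28$ and $9\lambda/409$. Above the first, the investor holds the bond together with stocks 2 and 3 in the ratio $1:3$, as in [15]. Between the curves the bond is dropped, and the portfolio shifts from stock 2 to stock 3 as wealth falls. Below the second, all wealth is in stock 3.

Here $x_0=X_0e^{T/50}$, $\bar d=X_0e^{3T/50}$ and $\Theta=9T/2000$. On the middle piece $B'\pi(\rho)$ has slope $9/130000$, so $\kappa=64/65$. Thus (26) holds with $4\kappa\rho_1^2=32000/117$ and $\rho_1/(1+\rho_1)=25/28$.

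## 6 Conclusion

Under Assumption 2.1, a dynamically efficient investor solves a one-period Markowitz problem at each instant. The risk tolerance in that problem comes from a scalar parabolic equation and never exceeds its cone-constrained value $\lambda-X$. For constant coefficients and a polytope of weights, we have also described the trading regions and the exact asymptotic cost of the constraint near the riskless point.

We have not treated the endpoint $d=\bar d$. The proofs also rely on deterministic coefficients and continuous prices, so they do not contain the cone-constrained results of [5, 7]. Extending the lower bound on the risk tolerance to random coefficients is a natural next problem.

## Appendix

### Parabolic and stochastic equations

We use the following known results, in one space dimension.

**(P1)** Consider $u_\tau=(A(\tau,x,u)u_x+g(\tau,x,u))_x$ on a closed rectangle, with $A>0$ and $g$ smooth. Suppose the initial and boundary data are the restriction of a smooth function and lie between an ordered smooth subsolution and supersolution. Then there is a solution between these two, continuous on the rectangle and smooth away from the two initial corners. This is [12, Chapter V, §6], applied after cutting off $A$ and $g$ outside the range of the barriers, together with the comparison principle. Comparison holds whenever one of the two functions has bounded first and second $x$-derivatives.

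**(P2)** (Harnack's inequality [2].) Let $u\ge0$ be a weak solution of

$$u_\tau=(Au_x+A_1u)_x+A_2u_x+A_3u$$

on $(\tau_0-\delta_0,\tau_0]\times(x_1-\varepsilon,x_2+\varepsilon)$, with measurable coefficients satisfying $1/C_0\le A\le C_0$ and $|A_i|\le C_0$. Then

$$\max_{[x_1,x_2]}u(\tau_0-\delta_0/2,\cdot)\le C\min_{[x_1,x_2]}u(\tau_0,\cdot).$$

The constant depends only on $C_0,\delta_0,\varepsilon$ and an upper bound for $x_2-x_1$.

**(P3)** ([12, Chapter III, §10].) Let $u$ be a weak solution of $u_\tau=(Au_x+g)_x$ with $1/C_0\le A\le C_0$ and $|u|,|g|\le C_0$. Away from the parabolic boundary, $u$ has a Hölder estimate depending only on $C_0$ and the distance to that boundary.

**(P4)** (Schauder's estimate [12, Chapter IV].) Let $u$ be a classical solution of a linear uniformly parabolic equation with Hölder continuous coefficients and right-hand side. Away from the parabolic boundary, the Hölder norms of $u_\tau,u_x,u_{xx}$ are bounded in terms of $\sup|u|$, the parabolicity constant, the Hölder norms of the data, and the distance to that boundary.

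**(S1)** ([19, Theorem 6.1.7].) A stochastic differential equation has a weak solution if its coefficients are bounded, measurable, and continuous in the state.

**(S2)** (Yamada–Watanabe; [8, Chapter IV, §1].) Weak existence and pathwise uniqueness imply strong existence. This holds for path-dependent coefficients, and in particular for equations stopped at an exit time.

### Convex analysis

**Lemma A.1** *Let Assumption 2.1 hold, and let $x>\ell$ and $R>0$.*

*(i) The maximizer $\hat u$ in (4) is unique, measurable in $t$ and continuous in $(x,R)$. Moreover $\|\hat u\|\le CR$ and $f(t,x,0)\le\Phi\le f(t,x,\hat u)\le CR$.*

*(ii) $\Phi$ is concave in $(x,R)$, and $\Phi_R=\hat u'\Sigma\hat u/(2R^2)$. In particular $f(t,x,\hat u)=\Phi+R\Phi_R$ is continuous in $(x,R)$.*

*(iii) Let $J\subset(\ell,\infty)$ be compact and $R_1>0$. On $[0,T]\times J\times(0,R_1]$ we have $c\le\Phi_R\le C$, and $\Phi$ is uniformly Lipschitz in $x$.*

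*Proof.* The maximand is upper semicontinuous and strictly concave, and it tends to $-\infty$ as $\|u\|\to\infty$. So $\hat u$ exists and is unique. It is measurable in $t$ by measurable selection. Comparison with $u=0$ gives $\delta\|\hat u\|^2/(2R)\le L\|\hat u\|$, and the bounds in (i) follow.

Since $u'\Sigma u/R$ is jointly convex, $\Phi$ is concave and hence continuous in $(x,R)$. By upper semicontinuity, any limit of maximizers is a maximizer, so $\hat u$ is continuous. The formula for $\Phi_R$ is the envelope theorem.

For (iii), use Assumption 2.1(4) to choose $u_0$ with $\|u_0\|\le1$ and $f(t,x,u_0)-f(t,x,0)\ge c_0$, where $c_0>0$ depends only on $J$. Test (4) with $u=sRu_0$ for a small fixed $s\le1/R_1$. By concavity,

$$L\|\hat u\|\ge\Phi-f(t,x,0)\ge(c_0s-Cs^2)R\ge cR .$$

With (i) and (ii), this bounds $\Phi_R$ on both sides. The Lipschitz bound holds because $\Phi$ is concave and uniformly bounded for $x$ in a neighbourhood of $J$. ∎

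**Lemma A.2** *Let Assumption 4.1 hold.*

*(i) The derivative $h'$ is locally Lipschitz, $\rho^2h'$ is nondecreasing, and*
$$0<h\le C\min(1,\rho),\qquad0<h'\le C(1+\rho)^{-2}.$$

*(ii) If $K$ is a polytope, then $\pi(\cdot)$ is piecewise affine with finitely many pieces, and it is constant for large $\rho$. Its first break point is $\rho_1=\max\{\rho:\rho\pi^0\in K\}$, and $\kappa>0$. For some $\varepsilon>0$,*
$$\Delta(\rho)=\frac{\kappa\vartheta^2}{2\rho}\big((\rho-\rho_1)^+\big)^2\qquad\text{for }0<\rho\le\rho_1+\varepsilon .$$

*Proof.* The point $\pi(\rho)$ is the projection of $\rho\Sigma^{-1}B$ onto $K$ in the $\Sigma$-norm. So it is Lipschitz in $\rho$, and $\|\pi(\rho)\|\le C\min(1,\rho)$. It is nonzero because $\max_KB'\pi>0$. We have $h'=\pi'\Sigma\pi/(2\rho^2)$, and $h$ is convex as a function of $1/\rho$. This gives (i).

Projection onto a polytope is piecewise affine, and the last piece of $\pi(\cdot)$ is constant because $K$ is bounded. Over the cone generated by $K$, the unique maximizer is $\rho\pi^0$, with value $\vartheta^2\rho/2$. Hence $\Delta=0$ for $\rho\le\rho_1$ and $\Delta>0$ for $\rho>\rho_1$. Integrating $(\rho\Delta)'=\vartheta^2\rho-B'\pi(\rho)$ gives the stated formula, and $\Delta>0$ forces $\kappa>0$. ∎
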